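# Which Priors Make Flat Minima Generalise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a log-Sobolev prior, the generalisation error of a Gibbs posterior is bounded through its expected squared gradient norm, so that flat minima generalise. We ask what the prior must satisfy for this to be true, and what the best such bound is. For every prior with a positive continuous density, we determine the optimal fast-rate bound up to universal constants. It is governed by the number of disjointly supported functions of small Dirichlet energy, and Gibbs posteriors attain it. In particular, flatness implies generalisation if and only if the Langevin generator of the prior has discrete spectrum. For product priors we find the exact leading term. It shows that a dimension-free bound is equivalent to a log-Sobolev inequality, with the same constant. It also improves the known bound for Gaussian priors, and covers priors that satisfy no log-Sobolev inequality.

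## 1 Introduction

Whether flat minima generalise depends on what else is assumed (Dinh et al., 2017; Wen et al., 2023). Haddouche, Viallard, Şimşekli and Guedj (2025, Section 4) found a sufficient assumption that concerns the prior alone. Let $R$ and $\hat R$ be the population and empirical risks of a $[0,1]$-valued loss, with $m$ examples. Let $dQ^\gamma\propto e^{-\gamma\hat R}dP$ be the Gibbs posterior. If $P$ has log-Sobolev constant $c_{LS}(P)$, they prove that, with probability at least $1-\delta$,

$$R(Q^\gamma)\le 2\hat R(Q^\gamma)+2\,\frac{c_{LS}(P)\,\mathcal E(Q^\gamma)+\log(1/\delta)}{m},\qquad \mathcal E(Q^\gamma)=\frac{\gamma^2}{4}\mathbb E_{h\sim Q^\gamma}|\nabla\hat R(h)|^2. \tag{1}$$

No dimension, norm or divergence appears here: the gradient term is the whole complexity. Their proof bounds $\mathrm{KL}(Q^\gamma,P)$ by that term, which is precisely what a log-Sobolev inequality provides. However, a posterior can generalise while being far from $P$ in KL divergence. The hypothesis might therefore be an artefact of the proof.

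We ask: *for which priors does a small gradient term force generalisation, and how much generalisation does it force?* Call a posterior $t$-flat if $\mathcal E(Q)\le t$. Our contributions are as follows.

- **Arbitrary priors.** We define a complexity $\Lambda_P(t,m)$ from a packing number of the prior. The worst-case value of $R(Q)-2\hat R(Q)$ over $t$-flat posteriors is $(1+\Lambda_P(t,m))/m$, up to universal constants (Theorem 3). No functional inequality is assumed, and the lower bound is attained by Gibbs posteriors.
- **A spectral criterion.** Flatness implies generalisation exactly when the prior has discrete spectrum (Corollary 4). A log-Sobolev inequality is not necessary, and a Poincaré inequality is not sufficient.
- **Product priors.** For $P=\mu^{\otimes d}$ we find the optimal complexity with its exact leading constant (Theorem 8). A dimension-free bound holds if and only if $\mu$ is log-Sobolev, and the best constant is then $c_{LS}(\mu)$ (Corollary 9).

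For the usual product priors, the answer is the following (Proposition 10).

| Coordinate law $\mu$ | Complexity in (1) | Optimal complexity |
|---|---|---|
| $\mathcal N(0,\sigma^2)$ | $2\sigma^2t$ | $d\log(1+2\sigma^2t/d)$ |
| $\propto e^{-\lvert x\rvert^p}$, $1<p<2$ | $\infty$ | $\Theta_p\big(t\log^{2/p-1}(d/t)\big)$ for $t\le d/2$ |
| $\propto e^{-\lvert x\rvert}$ | $\infty$ | $\infty$ |

## 2 Preliminaries

**Framework.** A *prior* is a probability measure $P$ on $\mathbb R^d$ with a positive continuous density. A *problem* consists of a distribution $\mathcal D$ on a space $\mathcal Z$ and a measurable loss $\ell:\mathbb R^d\times\mathcal Z\to[0,1]$. Given $S=(z_1,\dots,z_m)\sim\mathcal D^m$, we set
$$R(h)=\mathbb E_{z\sim\mathcal D}\,\ell(h,z),\qquad \hat R(h)=\frac1m\sum_{i=1}^m\ell(h,z_i),$$
and write $R(Q)$, $\hat R(Q)$ for their averages under $Q$.

A problem is *smooth* if $\mathcal Z$ is finite and each $\ell(\cdot,z)$ is $C^\infty$ and constant outside a compact set. Our upper bounds hold for all problems, and our lower bounds use smooth ones. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2(P)$ norm, and $\mathrm{kl}(a,b)$ for the KL divergence between Bernoulli laws.

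**Background on energy and flatness.** Let $H^1(P)$ be the space of $f\in L^2(P)$ whose weak gradient satisfies $\mathcal E(f):=\int|\nabla f|^2dP<\infty$. We use three standard facts: $C_c^\infty$ is dense in $H^1(P)$, the map $f\mapsto f_+$ is continuous on it, and $\nabla f_+=\mathbf 1_{f>0}\nabla f$.

If $Q=f^2P$ with $0\le f\in H^1(P)$, we set $\mathcal E(Q)=\mathcal E(f)$. Otherwise $\mathcal E(Q)=\infty$. This *energy* is a quarter of the Fisher information of $Q$ relative to $P$, and it agrees with (1) for Gibbs posteriors. The constant $c_{LS}(P)\in(0,\infty]$ is the least $c$ such that $\mathrm{KL}(Q,P)\le c\,\mathcal E(Q)$ for all $Q$.

**Definition 1 (Flatness).** For $t>0$, a posterior $Q$ is *$t$-flat* if $\mathcal E(Q)\le t$. The Gibbs posterior of a smooth problem is *uniformly $t$-flat* if
$$\frac{\gamma^2}{4}\,\mathbb E_{h\sim Q^\gamma}\max_{z\in\mathcal Z}|\nabla_h\ell(h,z)|^2\le t.$$

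The second property implies the first. It also controls the per-example gradients, on training and test data, that Haddouche et al. (2025, Section 3) use to measure flatness.

**Definition 2 (Packing number).** Two functions are *disjoint* if their product vanishes almost everywhere. For $s>0$, let $M_P(s)\in\{1,2,\dots,\infty\}$ be the supremum of the sizes of pairwise disjoint families of functions $f\in H^1(P)$ with $\mathcal E(f)<s\|f\|^2$. We set
$$\Lambda_P(t,m)=\sup_{s\ge t}\ \frac ts\,\min\{m,\log M_P(s)\}.$$

The function $M_P$ is the counting function of the Dirichlet connectivity spectrum, which is studied in connection with higher-order Cheeger inequalities (Lee et al., 2014; Miclo, 2015).

Finally, we call $Q$ *regular* if $dQ/dP$ is smooth, positive, and constant outside a compact set. Lemma 12 in Appendix A reduces our upper bounds to regular posteriors.

## 3 A packing number of the prior decides whether flat posteriors generalise

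### 3.1 Matching bounds for an arbitrary prior

**Theorem 3.** *Let $P$ be a prior, $t>0$, $m\ge1$, and $\Lambda=\Lambda_P(t,m)$.*

*(i) For any problem and any $\delta\in(0,1)$, with probability at least $1-\delta$, every $t$-flat $Q$ satisfies*
$$R(Q)\le2\hat R(Q)+\frac{200(\Lambda+8)+2\log(2/\delta)}{m}.$$

*(ii) There are a smooth problem and $\gamma>0$ such that, with probability at least $1/e$, the Gibbs posterior is uniformly $t$-flat and*
$$R(Q^\gamma)>2\hat R(Q^\gamma)+\frac{1+\Lambda}{100\,m}.$$

Thus $\log M_P$ plays the role for flat posteriors that log-cardinality plays for a finite class. Levels $s>t$ matter because a $t$-flat posterior can put mass of order $t/s$ on a component of energy $s$. Part (i) can be made uniform in $m$ and over a dyadic grid of values of $t$ by a union bound.

**Comparison with Haddouche et al. (2025).** Among $M$ disjoint unit vectors $f$, one is carried by a set of prior mass at most $1/M$, so that $\mathrm{KL}(f^2P,P)\ge\log M$. Hence $\log M_P(s)\le c_{LS}(P)s$ and $\Lambda_P(t,m)\le c_{LS}(P)t$. For fixed $t$ and $m$, Theorem 3 therefore contains (1) up to constants. By part (ii), no other property of the prior can improve it by more than a constant factor.

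**On the role of the spectrum.** Say that *flatness implies generalisation under $P$* if, for every $t>0$, there is a sequence $\varepsilon_m\to0$ such that, for all smooth problems and all $\gamma$,
$$\mathbb P\big(Q^\gamma\text{ is $t$-flat and }R(Q^\gamma)>2\hat R(Q^\gamma)+\varepsilon_m\big)\le1/4.$$
The form $\mathcal E$ defines a nonnegative self-adjoint operator on $L^2(P)$. It equals $-\Delta+\nabla V\cdot\nabla$ when $dP=e^{-V}dh$ with $V$ smooth. Let $\lambda_{\rm ess}$ be the infimum of its essential spectrum, with $\lambda_{\rm ess}=\infty$ when the spectrum is discrete.

**Corollary 4.** *For every $t>0$, we have $\Lambda_P(t,m)/m\to\min\{1,t/\lambda_{\rm ess}\}$ as $m\to\infty$. Consequently, flatness implies generalisation under $P$ if and only if the spectrum is discrete.*

The proof is in Appendix B.1. A Poincaré inequality only controls the first nonzero point of the spectrum, and does not suffice. For instance, the Laplace prior on $\mathbb R$ is Poincaré, but has $M_P(s)=\infty$ for every $s>1/4$ (Appendix B.5).

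### 3.2 From an overfitting algorithm to disjoint functions

The upper bound does not control $\mathrm{KL}(Q,P)$. It shows instead that a flat algorithm which overfits produces many disjoint functions of small energy. The following lemma is the key step. It turns a random function that rarely covers any given point into an exactly disjoint family.

**Lemma 5 (Rounding).** *Let $g$ be a random nonnegative element of $H^1(P)$, taking finitely many values, with $\|g\|\le1$. Assume that $\mathbb P(g(h)>0)\le\varepsilon$ for almost every $h$, where $\varepsilon>0$. Then, for all $s>0$ and $\theta\in(0,1)$,*
$$(1-\theta^2)\,\mathbb E\|g\|^2\le\frac{(1+\theta)^2}{s}\,\mathbb E\,\mathcal E(g)+\frac{\varepsilon M_P(s)}{\theta^2}.$$

**Proof.** Take $n=\lceil\theta^2/\varepsilon\rceil$ independent copies $g_1,\dots,g_n$, so that $(n-1)\varepsilon\le\theta^2$. Let $G_j=\max_{k\ne j}g_k$, with $G_1=0$ if $n=1$. The functions $u_j=(g_j-G_j)_+$ are pairwise disjoint. By independence,
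$$\mathbb E\|u_j\|^2\ge\int\mathbb E[g_j(h)^2]\,\mathbb P(G_j(h)=0)\,dP(h)\ge(1-\theta^2)\,\mathbb E\|g\|^2.$$

Almost everywhere, $|\nabla u_j|\le|\nabla g_j|+\mathbf 1_{g_j>0}|\nabla G_j|$ and $|\nabla G_j|^2\le\sum_{k\ne j}|\nabla g_k|^2$. Independence again gives
$$\mathbb E\int\mathbf 1_{g_j>0}|\nabla G_j|^2dP\le(n-1)\varepsilon\,\mathbb E\,\mathcal E(g)\le\theta^2\,\mathbb E\,\mathcal E(g).$$
By Minkowski's inequality, $\mathbb E\,\mathcal E(u_j)\le(1+\theta)^2\,\mathbb E\,\mathcal E(g)$.

Each number $\|u_j\|^2-\mathcal E(u_j)/s$ is at most $1$, and at most $M_P(s)$ of them are positive. Their sum is therefore at most $M_P(s)$. Take expectations and divide by $n$. ∎

We apply the lemma to slices of a posterior along its information density.

**Lemma 6 (Slicing).** *Let $f\in H^1(P)$ be a random smooth positive function with $\|f\|=1$, taking finitely many values. Set*
$$v=(\mathbb Ef^2)^{1/2},\qquad \iota=\log(f^2/v^2),\qquad W=\nabla f-f\,\nabla v/v.$$
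*Then $\mathbb P(\iota(h)>a)\le e^{-a}$ for every fixed $h$ and $a$, and $\mathbb E\int|W|^2dP\le\mathbb E\,\mathcal E(f)$. For continuous piecewise linear $\chi:\mathbb R\to[0,1]$, almost everywhere,*
$$\nabla\big(f\chi(\iota)\big)=\chi(\iota)\nabla f+2\chi'(\iota)W.$$

**Proof.** The first claim is Markov's inequality, since $\mathbb Ee^{\iota(h)}=1$. From $\mathbb E[f\nabla f]=v\nabla v$ we get $\mathbb E|W|^2=\mathbb E|\nabla f|^2-|\nabla v|^2$, which gives the second. The third is the chain rule with $\nabla\iota=2W/f$. ∎

**Proof of Theorem 3(i).** Suppose that the bound fails with probability greater than $\delta$. By Lemma 12(i), there are an event $B$ with $\mathbb P(B)>\delta$ and regular $t$-flat posteriors $Q_S=f_S^2P$, taking finitely many values, that violate it for every $S\in B$.

Draw $S$ conditionally on $B$, and then $h\sim Q_S$. Expectations below refer to this law. Apply Lemma 6 to $f=f_S$, and put $L=\Lambda+8$.

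*Step 1: we show that*
$$\mathbb E\min\{m,\iota(h)_+\}\le100L. \tag{2}$$

Let $a_k=2^{k+1}L$. If $a_0>m$, there is nothing to prove. Otherwise, let $K$ be the last index with $a_K\le m$. Put $I_k=[a_k,2a_k]$ for $k<K$ and $I_K=[a_K,\infty)$, and define
$$\chi_k(x)=\big(1-\tfrac12\operatorname{dist}(x,I_k)\big)_+,\qquad g_k=f\chi_k(\iota).$$
We have $|\chi_k'|\le1/2$, and each real number lies in the support of at most two of the $\chi_k$. Lemma 6 gives
$$\sum_k\mathbb E\,\mathcal E(g_k)\le2\,\mathbb E\int(|\nabla f|+|W|)^2dP\le8t. \tag{3}$$

By the definition of $\Lambda$, we have $\min\{m,\log M_P(2^kt)\}\le2^k\Lambda\le a_k/2<m$. Hence $M_P(2^kt)\le e^{a_k/2}$. At any fixed point, $g_k$ is positive with probability at most $e^{2-a_k}$. Lemma 5 with $\theta=1/2$ and $s=2^kt$ yields
$$\mathbb E\,\chi_k(\iota(h))^2=\mathbb E\|g_k\|^2\le\frac{3\,\mathbb E\,\mathcal E(g_k)}{2^kt}+6e^{2-a_k/2}.$$

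Since $m<2a_K$, we have $\min\{m,x_+\}\le a_0+\sum_k2a_k\chi_k(x)^2$ for all $x$. Using (3) and $a_k\ge16\cdot2^k$,
$$\mathbb E\min\{m,\iota(h)_+\}\le2L+\frac{12L}{t}\sum_k\mathbb E\,\mathcal E(g_k)+12\sum_ka_ke^{2-a_k/2}\le98L+1.$$
This proves (2).

*Step 2: change of measure.* Let $X_S(h)=\frac m2\big(R(h)-2\hat R(h)\big)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\int e^{X_S(h)}d\mathcal D^m(S)\le1$ for each fixed $h$. The probability measure $v^2P$ does not depend on $S$, so
$$\mathbb E\,e^{X_S(h)-\iota(h)}=\frac1{\mathbb P(B)}\int_B\int e^{X_S}v^2\,dP\,d\mathcal D^m\le\frac1\delta.$$
By $x_+\le\log(1+e^x)$ and Jensen's inequality, $\mathbb E(X_S(h)-\iota(h))_+\le\log(2/\delta)$.

As $X_S\le m$, we also have $X_S\le\min\{m,\iota_+\}+(X_S-\iota)_+$. Together with (2), this gives
$$\frac m2\,\mathbb E\big[R(Q_S)-2\hat R(Q_S)\big]\le100L+\log(2/\delta).$$
This contradicts the choice of $Q_S$. ∎

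### 3.3 From disjoint functions to an overfitting Gibbs posterior

Conversely, a disjoint family lets a Gibbs posterior perform empirical risk minimisation over an arbitrary finite class, at no extra cost in energy.

**Lemma 7 (Realisation).** *Let $(g_j)$ be a finite disjoint family in $H^1(P)$ with $\mathcal E(g_j)<s_j\|g_j\|^2$, and let $\pi_j>0$. Let $\mathcal D$ be a law on a finite set $\mathcal Z$, and let $\xi_j:\mathcal Z\to[0,1]$. For a sample $S$, let $J$ be the set of indices minimising the empirical mean $\hat\xi_j$, and put $\bar\pi_j=\pi_j/\sum_{k\in J}\pi_k$.*

*There are smooth problems $(\mathcal D,\ell_\gamma)$, not depending on $S$, whose Gibbs posteriors at inverse temperature $\gamma$ satisfy, for every $S$ and as $\gamma\to\infty$,*
$$\hat R(Q^\gamma)\to\min_j\hat\xi_j,\qquad R(Q^\gamma)\to\sum_{j\in J}\bar\pi_j\,\mathbb E_{\mathcal D}\xi_j,$$
$$\limsup\ \frac{\gamma^2}4\,\mathbb E_{h\sim Q^\gamma}\max_z|\nabla_h\ell_\gamma(h,z)|^2<\sum_{j\in J}\bar\pi_js_j.$$

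The proof is in Appendix B.2. For a given $m$ there are finitely many samples, so one large $\gamma$ serves for all of them.

**Proof of Theorem 3(ii).** If $\Lambda\le40$, take $\ell(h,z)=z$ with $z$ Bernoulli of mean $1/(2m)$. The gradients vanish and $R=1/(2m)$. Moreover $\hat R=0$ with probability at least $1/2$, which proves the claim.

Assume now that $\Lambda>40$. Choose $s\ge t$ and an integer $M\le M_P(s)$ such that, with $\eta=t/s$,
$$\eta\min\{m,\log M\}>\Lambda/2>20.$$
Let $n=\lfloor\eta M/32\rfloor$. Since $\eta>20/\log M$ and $M>e^{20}$, we have $n\ge\sqrt M$.

Take disjoint nonnegative unit vectors $f_1,\dots,f_M$ with $\mathcal E(f_j)<s$, ordered by increasing $P(f_j>0)$. Then $P(f_j>0)\le2/M$ for $j\le n$. With $\kappa=\sqrt{M/8}$, define
$$g_j=(f_j-\kappa)_+\quad(1\le j\le n),\qquad g_0=1-\sum_{j=1}^n\min\{f_j/\kappa,1\}.$$
These functions are pairwise disjoint.

For $j\ge1$, we have $\|g_j\|\ge1-\kappa\sqrt{2/M}=1/2$, so $\mathcal E(g_j)<4s\|g_j\|^2$. Also $\|g_0\|^2\ge1-2n/M\ge15/16$ and $\mathcal E(g_0)\le ns/\kappa^2\le t/4$. Hence $\mathcal E(g_0)<(t/3)\|g_0\|^2$.

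Let $z\in\{0,1\}^n$ have independent Bernoulli coordinates with mean $b=1-n^{-1/m}$. Apply Lemma 7 with $\xi_0=0$ and $\pi_0=1-\eta/8$. For $j\ge1$, let $\xi_j(z)$ be the $j$-th coordinate of $z$, and let $\pi_j=\eta/8$.

The events $\{\hat\xi_j=0\}$, $j\ge1$, are independent and have probability $1/n$. Exactly one of them occurs with probability $(1-1/n)^{n-1}\ge1/e$. In that case $J=\{0,j\}$, and the limiting gradient term is less than $t/3+(\eta/8)4s<t$. Furthermore, $\hat R(Q^\gamma)\to0$ and $R(Q^\gamma)\to\eta b/8$. Using $1-e^{-x}\ge\frac12\min\{1,x\}$ and $n\ge\sqrt M$,
$$\frac{\eta b}8\ge\frac{\eta\min\{m,\log M\}}{32m}>\frac{\Lambda}{64m}>\frac{1+\Lambda}{100m}.$$
It remains to take $\gamma$ large. ∎

## 4 On the exact price of flatness for product priors

We now take $P=\mu^{\otimes d}$, where $\mu$ is a prior on $\mathbb R$, and remove the loss of constants. Write $\mathcal E_\mu$ for the energy relative to $\mu$. For $\tau>0$, define
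$$C_\mu(\tau)=\sup\big\{\mathbb E\,\mathrm{KL}(q,\mathbb Eq):\ \mathbb E\,\mathcal E_\mu(q)\le\tau\big\},$$
where $q$ ranges over random probability measures on $\mathbb R$. This is a channel capacity: the most information that one coordinate can carry at average energy $\tau$.

**Theorem 8.** *Let $P=\mu^{\otimes d}$.*

*(i) For any problem, $t>0$, $m\ge8$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $t$-flat $Q$ satisfies*
$$\mathrm{kl}\big(\hat R(Q),R(Q)\big)\le\frac{d\,C_\mu(t/d)+\log(2\sqrt m/\delta)}{m}.$$

*(ii) Fix $\tau,\alpha>0$ and $0\le a<b<1$ with $\mathrm{kl}(a,b)<\alpha C_\mu(\tau)$, and let $d=\lceil\alpha m\rceil$. For all large $m$, there are a smooth problem and $\gamma>0$ such that $Q^\gamma$ is uniformly $d\tau$-flat for every sample and, with probability tending to one,*
$$\hat R(Q^\gamma)\le a+1/m,\qquad R(Q^\gamma)\ge b-1/m.$$

The proof is in Appendix B.3. When $d$, $m$ and $t$ grow proportionally, every degree of overfitting strictly allowed by (i) is thus achieved by a Gibbs posterior.

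**The log-Sobolev inequality is what makes the bound dimension-free.** Corollary 4 shows that, in a fixed dimension, the hypothesis of (1) is stronger than needed. Uniformly in the dimension, it is exactly the right one.

**Corollary 9.** *For $0<c<\infty$, the following are equivalent.*

*(a) $c_{LS}(\mu)\le c$.*

*(b) There is a sequence $r_m=o(m)$ such that, for all $d$, all $m\ge8$, all $\gamma$ and all smooth problems, the Gibbs posterior with prior $\mu^{\otimes d}$ satisfies, with probability at least $1/2$,*
$$m\,\mathrm{kl}\big(\hat R(Q^\gamma),R(Q^\gamma)\big)\le c\,\mathcal E(Q^\gamma)+r_m.$$

*Moreover, suppose that $c_{LS}(\mu)=\infty$, and fix $\varepsilon\in(0,1)$. For all large $m$, some smooth problem in dimension $O(m)$ has a uniformly $\varepsilon m$-flat Gibbs posterior with $\hat R(Q^\gamma)\le\varepsilon$ and $R(Q^\gamma)\ge1-\varepsilon$, with probability at least $1-\varepsilon$.*

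The proof is in Appendix B.4. By the last statement, if $\mu$ is not log-Sobolev, no finite constant makes (1) true in all dimensions. This is a learning-theoretic counterpart of the characterisation of Talagrand's inequality by dimension-free concentration (Gozlan, 2009).

**Explicit capacities.**

**Proposition 10.**

*(i) If $\mu=\mathcal N(0,\sigma^2)$, then $C_\mu(\tau)=\log(1+2\sigma^2\tau)$.*

*(ii) If $d\mu\propto e^{-|x|^p}dx$ with $1<p<2$, then $C_\mu(\tau)=\Theta_p\big(\tau\log^{2/p-1}(1/\tau)\big)$ for $0<\tau\le1/2$.*

*(iii) If $d\mu\propto e^{-|x|}dx$, then $C_\mu(\tau)=\infty$ for all $\tau>0$.*

The proof is in Appendix B.5. Formula (i) is known in quantum optics as the capacity of homodyne detection (Hall, 1995; see Holevo, 2022), and we include its short proof for completeness. Part (ii) shows that the failure of the log-Sobolev inequality may cost only a power of $\log d$.

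For Gaussian priors, apply Theorem 8(i) with $t=k/(2\sigma^2)$ and confidence parameter $\delta/(k(k+1))$, for every integer $k\ge1$. This gives a fully empirical bound.

**Corollary 11.** *Let $P=\mathcal N(0,\sigma^2\mathrm{Id})$ and $m\ge8$. With probability at least $1-\delta$, every $Q$ of finite energy satisfies, with $k=1+\lfloor2\sigma^2\mathcal E(Q)\rfloor$,*
$$\mathrm{kl}\big(\hat R(Q),R(Q)\big)\le\frac{d\log(1+k/d)+\log\big(2\sqrt m\,k(k+1)/\delta\big)}{m}.$$

The leading term is smaller than the term $k$ given by the log-Sobolev inequality, and it grows only logarithmically in the gradient norm once $k>d$. By Theorem 8(ii), it cannot be multiplied by any constant smaller than one.

**Comparison to literature.** Bounds for Gibbs posteriors that depend only on $\gamma/m$ (Rivasplata et al., 2020; Harel et al., 2025) become vacuous at low temperature. Other analyses use more information about the problem: Hessians at the minima (Kuzborskij et al., 2019), prior volumes of sublevel sets (Maurer, 2025), training errors at all higher temperatures (Maurer et al., 2026), or singular learning theory (Wang and Yang, 2026). These can be smaller than our bounds on particular problems. Our results determine what can be certified from the gradient term alone.

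On the negative side, Dinh et al. (2017) and Wen et al. (2023) treat particular architectures, and Gastpar et al. (2024) study whether a bound can be tight on all problems. Picard-Weibel et al. (2025) give conditions on the prior that are necessary for a PAC-Bayes bound to be small. We know of no earlier converse to (1), or characterisation of the priors for which such a bound exists.

Our proofs borrow several classical ideas. These are random coding with the information density (Shannon, 1957), conditioning on a bad event (Marton, 1986), the averaged posterior as a reference measure (Catoni, 2007; Xu and Raginsky, 2017), and capacity per unit cost (Verdú, 1990).

## 5 Conclusion

The generalisation that flatness guarantees is determined by how many disjoint low-energy functions the prior admits. Discrete spectrum is the exact condition for a vanishing bound. Among product priors, the log-Sobolev inequality is the exact condition for a dimension-free one.

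Our lower bounds range over the same class as (1), namely all bounded smooth losses and all temperatures. They use designed losses and large $\gamma$. The optimal bound under a prescribed temperature or a fixed architecture remains open.

## Appendix A. Supplementary details

**Lemma 12.** *(i) Let $U$ be a relatively open subset of $[0,1]^2$. The set of samples for which some $t$-flat $Q$ has $(\hat R(Q),R(Q))\in U$ is measurable. If its probability exceeds $\delta$, then on an event of probability greater than $\delta$, such a $Q$ can be chosen measurably from a finite list of regular $t$-flat posteriors.*

*(ii) The supremum defining $C_\mu(\tau)$ is unchanged if $q$ is required to take finitely many values, all regular, and to satisfy $\mathbb E\,\mathcal E_\mu(q)<\tau$.*

**Proof.** Consider the normalised functions $(\varphi+\varepsilon)/\|\varphi+\varepsilon\|$, with $0\le\varphi\in C_c^\infty$ and $\varepsilon>0$. They are $H^1$-dense among nonnegative unit vectors, and their squares are regular densities. Fix a dense sequence $(\phi_k)$ of them. The chain rule also gives
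$$\mathcal E((1-\varepsilon)Q+\varepsilon P)\le(1-\varepsilon)\mathcal E(Q). \tag{4}$$

(i) By (4) and density, every $t$-flat $Q$ is a total-variation limit of $t$-flat measures $\phi_k^2P$. Both risks are continuous in total variation. The set in question is therefore the countable union, over these $k$, of the events $\{(\hat R(\phi_k^2P),R(\phi_k^2P))\in U\}$. Some finite subunion has probability greater than $\delta$. On it, choose the first suitable $k$.

(ii) Take $P=\mu$. The quantity $\mathbb E\,\mathrm{KL}(q,\mathbb Eq)$ is the KL divergence between a joint law and the product of its marginals. It is thus lower semicontinuous under $\mathbb E\|q_n-q\|_{TV}\to0$. By (4), we may assume that $\mathbb E\,\mathcal E_\mu(q)<\tau$.

Replace $\sqrt{dq/d\mu}$ by its nearest point in $H^1(\mu)$ among $\phi_1,\dots,\phi_n$. By dominated convergence, the expected squared $H^1$ distance tends to zero. The mean energies converge, and lower semicontinuity concludes the proof. ∎

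## Appendix B. Proofs

### B.1 Proof of Corollary 4

We first relate $M_P$ to $\lambda_{\rm ess}$, following the classical argument of Persson (1960).

Disjoint functions are orthogonal both in $L^2(P)$ and for $\mathcal E$. By the min-max principle, $M_P(s)<\infty$ for $s<\lambda_{\rm ess}$.

Let $s>\lambda_{\rm ess}$. There is an orthonormal sequence $(f_n)$ with $\mathcal E(f_n)\to\lambda_{\rm ess}$. It is bounded in $H^1(P)$ and tends weakly to zero. By Rellich's theorem, it tends to zero in $L^2$ on every ball.

Given a ball, let $\zeta$ be a smooth $[0,1]$-valued function that vanishes on it and equals $1$ outside a larger ball. Then $\|\zeta f_n\|\to1$ and $\mathcal E(\zeta f_n)^{1/2}\le\mathcal E(f_n)^{1/2}+o(1)$. Cutting off at infinity, we obtain a compactly supported $g$ that vanishes on the given ball and has $\mathcal E(g)<s\|g\|^2$. Iterating gives $M_P(s)=\infty$.

It follows that $\min\{1,t/\lambda_{\rm ess}\}\le\Lambda_P(t,m)/m\le1$. If $t\le s_0<\lambda_{\rm ess}$, splitting the supremum at $s_0$ also gives
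$$\Lambda_P(t,m)/m\le\max\{m^{-1}\log M_P(s_0),\ t/s_0\}.$$
Let $m\to\infty$ and then $s_0\uparrow\lambda_{\rm ess}$ to obtain the limit. The equivalence follows from Theorem 3, since $1/e>1/4$. ∎

### B.2 Proof of Lemma 7

*Smoothing.* We may assume that $g_j\ge0$. Approximate each $g_j$ in $H^1(P)$ by a nonnegative $\varphi_j\in C_c^\infty$. For $\varepsilon>0$, the functions $(\varphi_j-\sum_{k\ne j}\varphi_k-\varepsilon)_+$ have pairwise disjoint compact supports. They converge to $g_j$ in $H^1(P)$ as the approximations improve and $\varepsilon\to0$.

After mollifying and normalising, we may thus assume that the $g_j$ belong to $C_c^\infty$, have disjoint supports, and satisfy $\|g_j\|=1$ and $\mathcal E(g_j)<s_j$.

*The loss.* Choose $\psi_j\in C_c^\infty$ with values in $[0,1]$, pairwise disjoint supports, and $\psi_j=1$ on $\operatorname{supp}g_j$. Rescale the weights by a common factor so that $\rho=\sum_j\pi_jg_j^2\le1$. For large $\gamma$, put $\beta=\gamma-\log(2\gamma^3)>0$ and
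$$\ell_*(h,z)=1-\sum_j\psi_j(h)(1-\xi_j(z)),\qquad \ell_\gamma(h,z)=\frac1\gamma\left(\beta\,\ell_*(h,z)+\log\frac{2}{\rho(h)+\gamma^{-3}}\right).$$
The logarithm lies in $[0,\gamma-\beta]$. Hence $\ell_\gamma$ takes values in $[0,1]$, defines a smooth problem, and converges uniformly to $\ell_*$.

*The risks.* Let $\hat R_*$ be the empirical risk of $\ell_*$, and let $r=\min_j\hat\xi_j$. Then $\hat R_*\ge r$ everywhere, and $\hat R_*=\hat\xi_j$ on $\operatorname{supp}g_j$. The Gibbs density with respect to $P$ is proportional to
$$w_\gamma=(\rho+\gamma^{-3})\,e^{-\beta(\hat R_*-r)}.$$
This converges in $L^1(P)$ to $\sum_{j\in J}\pi_jg_j^2$. Since $\ell_*(h,z)=\xi_j(z)$ on $\operatorname{supp}g_j$, the two risks have the stated limits.

*The gradients.* On $\operatorname{supp}g_j$, the function $\psi_j$ attains its maximum, so $\nabla_h\ell_*=0$. There, for every $z$,
$$\frac{\gamma^2}4|\nabla_h\ell_\gamma|^2\,w_\gamma=\frac{|\nabla\rho|^2}{4(\rho+\gamma^{-3})}\,e^{-\beta(\hat\xi_j-r)}\le\pi_j|\nabla g_j|^2e^{-\beta(\hat\xi_j-r)}.$$
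Outside these supports, $\rho$ vanishes identically. The left-hand side is then at most $\sup|\nabla_h\ell_*|^2/(4\gamma)$.

Integrate, and divide by $\int w_\gamma\,dP\to\sum_{j\in J}\pi_j$. The limit superior is at most $\sum_{j\in J}\bar\pi_j\mathcal E(g_j)<\sum_{j\in J}\bar\pi_js_j$. ∎

### B.3 Proof of Theorem 8

**(i)** We use two standard results. The first is due to Maurer (2004): for $m\ge8$ and fixed $h$,
$$\mathbb E_S\,e^{m\,\mathrm{kl}(\hat R(h),R(h))}\le2\sqrt m.$$
The second is the subadditivity of entropy (Boucheron et al., 2013, Chapter 4). If $Q_i(\cdot\mid h_{-i})$ is the conditional law of the $i$-th coordinate given the others, then
$$\mathrm{KL}(Q,\nu^{\otimes d})\le\sum_{i=1}^d\mathbb E_{h\sim Q}\,\mathrm{KL}\big(Q_i(\cdot\mid h_{-i}),\nu\big). \tag{5}$$
For regular $Q=f^2P$, Fubini's theorem also gives
$$\sum_{i=1}^d\mathbb E_{h\sim Q}\,\mathcal E_\mu\big(Q_i(\cdot\mid h_{-i})\big)=\sum_{i=1}^d\int(\partial_if)^2dP=\mathcal E(Q). \tag{6}$$

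Suppose that the bound fails with probability greater than $\delta$. Since $\mathrm{kl}$ is lower semicontinuous, Lemma 12(i) provides an event $B$ with $\mathbb P(B)>\delta$ and regular $t$-flat posteriors $Q_S$ that violate it on $B$.

Draw $S$ conditionally on $B$, then $h\sim Q_S$, and then $i$ uniformly. Let $q=(Q_S)_i(\cdot\mid h_{-i})$ and $\nu=\mathbb Eq$. By (6), $\mathbb E\,\mathcal E_\mu(q)\le t/d$. By (5),
$$\mathbb E\,\mathrm{KL}(Q_S,\nu^{\otimes d})\le d\,\mathbb E\,\mathrm{KL}(q,\nu)\le d\,C_\mu(t/d).$$

Use the convexity of $\mathrm{kl}$, and then the Donsker–Varadhan inequality with reference measure $\mathcal D^m(\cdot\mid B)\otimes\nu^{\otimes d}$. We obtain
$$m\,\mathbb E\,\mathrm{kl}\big(\hat R(Q_S),R(Q_S)\big)\le m\,\mathbb E\,\mathrm{kl}\big(\hat R(h),R(h)\big)\le d\,C_\mu(t/d)+\log\frac{2\sqrt m}{\mathbb P(B)}.$$
This contradicts the choice of $Q_S$.

**(ii)** Choose $\mathrm{kl}(a,b)/\alpha<r_0<r_1<r_2<C_\mu(\tau)$. By Lemma 12(ii), there is a random regular $q=\phi^2\mu$, with finitely many values, such that
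$$\tau':=\mathbb E\,\mathcal E_\mu(q)<\tau,\qquad I:=\mathbb E\,\mathrm{KL}(q,\mathbb Eq)>r_2.$$

Let $f(h)=\prod_{i=1}^d\phi_i(h_i)$, where the $\phi_i$ are independent copies of $\phi$. Then $\mathbb E\,\mathcal E(f)=d\tau'$. Apply Lemma 6 to $f$. When $f$ is drawn first and then $h\sim f^2P$, the variable $\iota(h)$ is a sum of $d$ bounded i.i.d. variables of mean $I$.

Let $\chi$ equal $0$ below $dr_1$, equal $1$ above $dr_2$, and be linear in between. Put $g=f\chi(\iota)$. The law of large numbers gives $\mathbb E\|g\|^2\to1$. By Lemma 6 and Minkowski's inequality,
$$\mathbb E\,\mathcal E(g)\le d\tau'\left(1+\frac2{d(r_2-r_1)}\right)^2.$$
At any fixed point, $g$ is positive with probability at most $e^{-dr_1}$.

Choose $\theta$ with $1-\theta^2>(1+\theta)^2\tau'/\tau$. Lemma 5 with $s=d\tau$ shows that $e^{-dr_1}M_P(d\tau)$ is bounded away from zero for large $d$. In particular, $M_P(d\tau)\ge n:=\lceil e^{dr_0}\rceil$ eventually.

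Apply Lemma 7 to $n$ disjoint functions, with $s_j=d\tau$ and equal weights. Let the $\xi_j$ be the coordinates of $z\sim\mathrm{Bernoulli}(b)^{\otimes n}$. The means $\hat\xi_j$ are independent, and the binomial large deviation estimate gives
$$\mathbb P(\hat\xi_j\le a)=e^{-m\,\mathrm{kl}(a,b)+o(m)}.$$
As $\alpha r_0>\mathrm{kl}(a,b)$, we have $\min_j\hat\xi_j\le a$ with probability tending to one. Every $\xi_j$ has mean $b$. Taking $\gamma$ large concludes the proof. ∎

### B.4 Proof of Corollary 9

We first show that
$$\sup_{\tau>0}C_\mu(\tau)/\tau=c_{LS}(\mu), \tag{7}$$
which is an instance of the formula of Verdú (1990). For every $\nu$, we have $\mathbb E\,\mathrm{KL}(q,\mathbb Eq)\le\mathbb E\,\mathrm{KL}(q,\nu)$. Taking $\nu=\mu$ gives "$\le$".

Conversely, fix $q_0$ with $0<\mathcal E_\mu(q_0)<\infty$. Let $q=q_0$ with probability $\varepsilon$, and $q=\mu$ otherwise. Then
$$C_\mu(\varepsilon\,\mathcal E_\mu(q_0))\ge\varepsilon\,\mathrm{KL}\big(q_0,(1-\varepsilon)\mu+\varepsilon q_0\big).$$
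Divide by $\varepsilon\,\mathcal E_\mu(q_0)$, let $\varepsilon\to0$, and use lower semicontinuity. Taking the supremum over $q_0$ proves (7).

Assume (a). By (5) and (6) with $\nu=\mu$, we have $\mathrm{KL}(Q^\gamma,P)\le c\,\mathcal E(Q^\gamma)$. The PAC-Bayes-kl bound (Maurer, 2004) states that, with probability at least $1-\delta$, all $Q$ satisfy
$$m\,\mathrm{kl}(\hat R(Q),R(Q))\le\mathrm{KL}(Q,P)+\log(2\sqrt m/\delta).$$
This gives (b) with $r_m=\log(4\sqrt m)$.

Assume that (a) fails. By (7), we can choose $\tau$ and $\alpha$ with $c\alpha\tau<\log2<\alpha C_\mu(\tau)$. Apply Theorem 8(ii) with $a=0$ and $b=1/2$. With probability tending to one, $\mathrm{kl}(\hat R(Q^\gamma),R(Q^\gamma))\ge\log2-o(1)$, whereas $c\,\mathcal E(Q^\gamma)/m\le c\alpha\tau+o(1)$. So (b) fails.

Finally, if $c_{LS}(\mu)=\infty$, take $a=0$ and $b=1-\varepsilon/2$. By (7), there are $\tau$ and $\alpha$ with $\alpha\tau=\varepsilon/2$ and $\alpha C_\mu(\tau)>\mathrm{kl}(0,b)$. Theorem 8(ii) gives the last statement. ∎

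### B.5 Proof of Proposition 10

For the upper bounds, Lemma 12(ii) allows us to assume that $q$ is regular and takes finitely many values.

**(i)** By scaling, let $\sigma=1$. Write $H(q)$, $J(q)$ and $V(q)$ for the differential entropy, the Fisher information and the second moment of $q$. Integration by parts gives $4\mathcal E_\mu(q)=J(q)+V(q)-2$.

We use the bounds $\frac12\log(2\pi e/J)\le H\le\frac12\log(2\pi eV)$, the first of which is due to Stam (1959). With Jensen's inequality and the AM–GM inequality, they give
$$\mathbb E\,\mathrm{KL}(q,\mathbb Eq)=H(\mathbb Eq)-\mathbb EH(q)\le\tfrac12\log\big(\mathbb EV(q)\,\mathbb EJ(q)\big)\le\log(1+2\tau).$$
For equality, let $r=1+2\tau$ and $q=\mathcal N(u,1/r)$ with $u\sim\mathcal N(0,r-1/r)$. The mean energy is $\tau$ and the information is $\log r$.

**(ii)** Below, $K$ denotes constants depending only on $p$. Define $T\ge1$ by $T^p=2\log(1/\tau)$. We must show that $C_\mu(\tau)=\Theta_p(\tau T^{2-p})$.

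*Lower bound.* Let $f_0(x)=\min\{1,T^{p-1}(x-T)_+\}$ and $q_0\propto f_0^2\mu$. The density of $\mu$ varies by a bounded factor on $[T,T+2T^{1-p}]$. Hence $\mathcal E_\mu(q_0)\le K_0T^{2p-2}$ for a constant $K_0\ge2$.

Let $q=q_0$ with probability $\varepsilon=\tau/(K_0T^{2p-2})$, and $q=\mu$ otherwise. The measure $q_0$ is carried by $[T,\infty)$, and $(\mathbb Eq)([T,\infty))\le\varepsilon+e^{-T^p}\le\tau$. Therefore
$$C_\mu(\tau)\ge\varepsilon\log(1/\tau)=\tau T^{2-p}/(2K_0).$$

*Upper bound.* Write $q=f^2\mu$ and $g=f-\int f\,d\mu$. A log-concave measure on $\mathbb R$ satisfies a Poincaré inequality, so $\|g\|^2\le K\mathcal E_\mu(q)$.

Let $\varphi(x)=x(1+x^2)^{p/2-1}$. Then $|\varphi(x)|\le|x|^{p-1}$, $\varphi'\le1$, and $|x|^{2p-2}\le1+2\varphi^2$. Integrating by parts,
$$\int g^2\varphi^2d\mu\le\int g^2\varphi\,(|x|^p)'\,d\mu=\int(g^2\varphi)'\,d\mu\le\frac12\int g^2\varphi^2d\mu+2\mathcal E_\mu(q)+\|g\|^2.$$
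It follows that
$$\int g^2\big(1+|x|^{2p-2}\big)d\mu\le K\mathcal E_\mu(q). \tag{8}$$

The Euclidean log-Sobolev inequality (Lieb and Loss, 2001, Theorem 8.14) implies that
$$\int\psi^2\log\frac{\psi^2}{\int\psi^2dx}\,dx\le\int(\psi')^2dx.$$
Apply it to $\psi=g\sqrt{d\mu/dx}$ and use (8). This gives $\mathrm{Ent}_\mu(g^2)\le K\mathcal E_\mu(q)+\int g^2|x|^pd\mu$. Rothaus' lemma (Bakry et al., 2014, Chapter 5) states that $\mathrm{Ent}_\mu(f^2)\le\mathrm{Ent}_\mu(g^2)+2\|g\|^2$. Hence
$$\mathrm{KL}(q,\mu)\le K\mathcal E_\mu(q)+\int g^2|x|^p\,d\mu. \tag{9}$$

We absorb the last term into a reference measure with heavier tails. Let
$$w(x)=\big(|x|^p-T^{2-p}|x|^{2p-2}\big)_+,\qquad A=\int e^w\,d\mu,\qquad \nu=e^w\mu/A.$$
We have $|x|^p\le w+T^{2-p}|x|^{2p-2}$, $g^2\le f^2+1$, and $\int w\,d\mu\le\log A$. From (8) and (9),
$$\mathrm{KL}(q,\nu)=\mathrm{KL}(q,\mu)-\int w\,dq+\log A\le KT^{2-p}\mathcal E_\mu(q)+2\log A.$$
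The function $w$ vanishes on $[-T,T]$. Substituting $x=Ty$ gives
$$A-1\le KT\int_1^\infty e^{-T^py^{2p-2}}dy\le KTe^{-T^p}\le K\tau.$$
Therefore $\mathbb E\,\mathrm{KL}(q,\mathbb Eq)\le\mathbb E\,\mathrm{KL}(q,\nu)\le K\tau T^{2-p}$.

**(iii)** Fix a nonzero $\zeta\in C_c^\infty(0,1)$ and $L>0$. The functions $f_j(x)=e^{x/2}\zeta(x/L-j)$, $j\ge1$, have disjoint supports $A_j$, and
$$\frac{\mathcal E_\mu(f_j)}{\|f_j\|^2}=\frac14+\frac{\int(\zeta')^2dx}{L^2\int\zeta^2dx}.$$
Thus $M_\mu(s)=\infty$ for every $s>1/4$.

Choose $L$ so that this ratio is at most $1$, and let $\varepsilon=\min\{1,\tau\}$. With probability $\varepsilon$, let $q\propto f_j^2\mu$ for a uniformly chosen $j\le N$. Otherwise, let $q=\mu$. The mean energy is at most $\tau$. Since $\sum_j(\mathbb Eq)(A_j)\le1$, Jensen's inequality gives
$$C_\mu(\tau)\ge\frac\varepsilon N\sum_{j=1}^N\log\frac1{(\mathbb Eq)(A_j)}\ge\varepsilon\log N.$$
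Letting $N\to\infty$ concludes the proof. ∎
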